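# Distributed Optimization with Nearly Linear Broadcast Counts by Timing Alone: Scalar and Quadratic Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how many broadcasts the sample-and-hold zero-gradient-sum algorithm needs when only its triggering times may be designed. For smooth strongly convex costs that are scalar or quadratic, we construct an asynchronous mechanism for every connected undirected graph with $N\ge3$ agents. On unweighted graphs, it reaches relative accuracy $\varepsilon$ with an average of $O(\log^3N\,\log(N/\varepsilon))$ broadcasts per agent, whatever the diameter and the algebraic connectivity. The constant depends on the curvature bounds and, for quadratic costs, on the number and spacing of the local Hessian eigenvalues. The mechanism needs a common clock and a timetable computed from the graph. In contrast, on a cycle, every synchronous mechanism and the dynamic triggering law of Du et al. with common parameters can need $\Omega(N)$ broadcasts per agent. We also show that every connected graph carries high-dimensional quadratic costs of condition number $\kappa$ for which any triggering times need $\Omega(N(\sqrt\kappa-1)\log(1/\varepsilon))$ broadcasts in total.**

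## I. Introduction

In distributed optimization, $N$ agents minimize the sum of their private costs by communicating over a graph. The zero-gradient-sum (ZGS) algorithm of Lu and Tang [2] does this with continuous communication. Sampled and event-triggered versions of this and related flows were given in [3], [4]. Using the dynamic triggers of [5], [6], Du, Yi, George, Johansson and Yang [1] obtained a ZGS algorithm that converges exponentially and has no Zeno behavior.

The rate guaranteed in [1] deteriorates with the algebraic connectivity, and the number of broadcasts is not estimated. More generally, the survey [7] points out the lack of guarantees that quantify the benefit of triggering over periodic communication.

Existing ways to reduce communication fall into two groups. Methods of the first group work in synchronous rounds. With common triggering times, the ZGS algorithm is dual gradient descent whose step-sizes are the inter-event times, so Chebyshev [8] or silver [9] step-sizes accelerate it. Momentum gives consensus in $O(N\log(1/\varepsilon))$ rounds [10] and optimal round complexity for strongly convex costs [11]. However, the number of rounds is at least of the order of the diameter in the worst case, and every agent broadcasts in every round.

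Methods of the second group replace the protocol. Aggregation along a spanning tree computes a sum with $O(N)$ messages, see, e.g., [10], and distributed Laplacian solvers use more elaborate routing [12]. These methods let an agent choose what to send and treat its neighbors differently. The algorithm of [1] allows neither. An agent can broadcast only its current estimate, and all its neighbors integrate that value until it is replaced.

*Statement of Contributions:* We show that the choice of triggering times alone removes almost all dependence of the broadcast count on the graph.

- Theorem 1 gives a mechanism for the unchanged algorithm of [1], for smooth strongly convex costs that are scalar or quadratic. For fixed cost parameters and polynomially bounded weight ratios, it uses $O(N\log^3N\,\log(N/\varepsilon))$ broadcasts on every connected graph. Since each agent broadcasts at least once, the dependence on $N$ is optimal up to logarithms.
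- Theorem 2 gives an instance on which this mechanism halves the error with $O(\log^4N)$ broadcasts per agent on average. Every synchronous mechanism, and the law of [1] with common parameters, needs $\Omega(N)$.
- Theorem 3 shows that in high dimension no triggering times can remove the dependence on the condition number.

To our knowledge, no earlier mechanism for this algorithm has a polylogarithmic count on all connected graphs, even for average consensus. The result concerns what is possible rather than what is practical. It needs a common clock and offline knowledge of the graph, and its constants, waiting times and transients are large.

The proof borrows several ideas. Successive exact line searches are a form of subspace correction [13], used for Laplacian systems in [14], [15]. Hitting probabilities under successive elimination, and the energies of their level sets, were used in [16] to study electrical flows. Placing step-sizes near inverse eigenvalues is classical in Richardson's iteration, see [8].

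Section II fixes notation, and Section III states the problem. Section IV constructs the mechanism, Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge3$, with weights $a_{ij}$, Laplacian $L$ and degrees $d_i=L_{ii}$. Let $a_{\min}$ be the smallest positive weight and $U=\max a_{ij}/a_{\min}$. We write $e_i$ for the unit vectors, $L^\dagger$ for the pseudoinverse, and $\|r\|_L^2=r^{\mathrm T}Lr$. For a matrix, $\|\cdot\|_L^2$ is summed over the columns. If $a_{\min}=1$, the Cauchy–Schwarz inequality along a path gives

$$\max_ir_i-\min_ir_i\le\sqrt N\,\|r\|_L. \tag{1}$$

A vector $r$ is *harmonic* at $i$ if $(Lr)_i=0$. For $\mathcal W\subsetneq\mathcal V$, there is a unique way to change $r$ on $\mathcal W$ so that it becomes harmonic on $\mathcal W$. This linear map is an orthogonal projection for $\|\cdot\|_L$. By the maximum principle, it does not increase the maximum norm.

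## III. Problem Formulation and Motivation

Agent $i$ has a cost $f_i:\mathbb R^n\to\mathbb R$ with minimizer $x_i^*$. The agents seek the minimizer $x^*$ of $f=\sum_if_i$.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, with $mI\le\nabla^2f_i\le MI$ and $m>0$.*

Fix bounds $m_fI\le\nabla^2f\le M_fI$ with $Nm\le m_f\le M_f\le NM$, and let $\kappa=M_f/m_f\le M/m$. The algorithm of [1] can be written as

$$\frac{d}{dt}\nabla f_i(x_i)=\gamma\sum_ja_{ij}(\hat x_j-\hat x_i),\qquad x_i(0)=x_i^*, \tag{2}$$

where $\gamma>0$ and $\hat x_i$ is the value of $x_i$ at the latest triggering time of agent $i$. All agents trigger at $t=0$. In [1], agent $i$ triggers again when $\theta_ip_i\ge\chi_i$, where

$$\dot\chi_i=-\beta_i\chi_i-\delta_ip_i,\qquad p_i=d_i\|\hat x_i-x_i\|^2-\frac{\sigma_i}{4}\sum_ja_{ij}\|\hat x_j-\hat x_i\|^2, \tag{3}$$

and $\theta_i,\beta_i,\delta_i,\sigma_i,\chi_i(0)$ are design parameters.

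Let $B(T)$ be the total number of broadcasts in $[0,T)$. We say that the algorithm has *accuracy $\varepsilon\in(0,1)$ at time $T$* if

$$\|x(T)-\mathbf 1\otimes x^*\|\le\varepsilon\|x(0)-\mathbf 1\otimes x^*\|.$$

We ask how small $B(T)$ can be if (3) is replaced and (2) is kept. The construction requires one more assumption.

**Assumption 2.** *One of the following holds.*

*(a) $n=1$. In this case we set $\nu=g=1$.*

*(b) Each $f_i$ is quadratic. Its Hessian has at most $\nu$ distinct eigenvalues, and these differ pairwise by at least $gm$, where $0<g\le1$.*

Case (a) allows nonquadratic costs. Case (b) holds for all strongly convex quadratics, with $\nu\le n$ and some $g$. The Hessians need not commute.

## IV. Distributed Algorithm with an Asynchronous Triggering Mechanism

We divide time into equal slots. In each slot, at most one agent makes a short sequence of broadcasts, called a *burst*. A periodic *timetable* names this agent and gives it a real *multiplier*. The agent computes its triggering times in the slot from the multiplier, its own cost, its own state and its neighbors' held values.

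**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\mathcal G$ be connected with $N\ge3$, and put $Z=\max\{N,U,M/m,\nu,1/g\}$. There is a timetable, depending only on $\mathcal G,\gamma,m,M_f$ and $Z$, with the following properties, where $C$ is an absolute constant.*

*(i) Its period is $T_0\le Z^Cm/(\gamma a_{\min})$, and each period contains at most $C\nu N\log^2N\,\log Z$ broadcasts.*

*(ii) The solution of (2) converges exponentially, and for $K=0,1,\dots$,*
$$\|x(KT_0)-\mathbf 1\otimes x^*\|\le Z^C\Big(1-\frac1{2\kappa}\Big)^K\|x(0)-\mathbf 1\otimes x^*\|.$$

*(iii) The inter-event times of agent $i$ are at least $m/(2\gamma d_i)$.*

*Consequently, accuracy $\varepsilon$ is reached at a time $T$ with*
$$B(T)/N=O\big(\nu\kappa\log^2N\,\log Z\,\log(Z/\varepsilon)\big).$$
*In case (b), the triggering times do not depend on the states or on the $x_i^*$.*

The idea is to let the bursts carry one vector, called a token, along a walk. The token collects a weighted sum over a connected set and distributes a correction over it, at a cost proportional to the size of the set. Each period uses this once for a gradient step on $f$, and then repeatedly to restore agreement.

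We first normalize. Translate so that $x^*=0$, and rescale costs and weights so that $m=a_{\min}=1$. Take the slot length as the unit of time, so that choosing it amounts to choosing $\gamma$. Time is measured from the start of the current period. Slot $k$ is $[k,k+1)$, and slot $0$ has no burst.

We will set $\gamma=Z^{c_2}$ and use a tolerance $\eta=Z^{-c_1}$, where the absolute constants $c_1,c_2$ are chosen last. Until then, $C$ denotes absolute constants **independent of $c_1$ and $c_2$**, and we use the following terms.

- A quantity is *moderate* if its norm is at most $Z^C$, and *non-negligible* if its norm is at least $Z^{-C}$.
- We write $a\lesssim b$ for $a\le Z^Cb$, and $O_Z(b)$ for a term of norm $\lesssim b$.

A period will have $O(c_1N\log^2N\log Z)$ slots. We may enlarge $Z$ to exceed any absolute constant, since this only changes the constant in the theorem. So we assume that a period has at most $Z^2$ slots.

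The first lemma defines a burst with multiplier $\mu$.

**Lemma 1.** *Let $\gamma\ge Z^C$ and $|\mu|\le\gamma$. Suppose that only agent $i$ broadcasts in slot $k$. Put $\bar r=\sum_ja_{ij}\hat x_j/d_i$ and $Y(t)=\nabla f_i(x_i(t))-\nabla f_i(\bar r)$. Agent $i$ can make at most $4\nu$ broadcasts, the first at $k$ and the last at $k+\frac12$, spaced at least $1/(2\gamma d_i)$ apart, so that*

$$x_i(k+\tfrac12)=\bar r-\frac{\mu}{\gamma d_i}Y(k). \tag{4}$$

*In case (b), these times do not depend on the states.*

*Proof:* In case (a), a hold of length $\tau$ after a broadcast multiplies $Y$ by $1-\gamma d_i\tau/\vartheta$, where $\vartheta\in[1,M]$ is a secant slope of $f_i'$. If $Y(k)=0$, one hold suffices. Otherwise, (4) prescribes a ratio $Y(k+\frac12)/Y(k)$ in $[-M,M]$. Take $q=2$ holds if this ratio is nonnegative, and $q=3$ otherwise.

Let the first hold be $\tau\in[1/(\gamma d_i),1/(2q)]$, and let the others share the remaining time equally. Every hold of length at least $1/6$ has a factor at most $-M$. Hence $(-1)^qY(k+\frac12)/Y(k)$ is at most $0$ at the left endpoint and at least $M$ at the right endpoint. The intermediate value theorem gives the required $\tau$.

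In case (b), let $\vartheta_1,\dots,\vartheta_q$ be the distinct eigenvalues, $q\le\nu$. Use $q$ short holds $\zeta_l/(\gamma d_i)$ with $|\zeta_l-\vartheta_l|\le1/(2Z)$, followed by $q$ equal long holds that fill the remaining time. The component of $Y$ in the $l$th eigenspace is multiplied by $(\vartheta_l-\zeta_l)G_l(\zeta)$, with $G_l$ continuous.

The factors of the other short holds have modulus at least $1/(2ZM)$. For $\gamma\ge Z^C$, those of the long holds have modulus at least $2M^2Z$. So
$$|G_l|\ge M^{-1}(2ZM)^{1-q}(2M^2Z)^q\ge2ZM.$$
Equation (4) holds if $\zeta_l=\vartheta_l+\mu\vartheta_l/(\gamma d_iG_l(\zeta))$ for all $l$. The right-hand side maps the box of admissible $\zeta$ into itself, so Brouwer's theorem gives a solution. ■

Next, we change variables. Let $F_i(x)=\nabla f_i(x)-\nabla f_i(0)$, and let $F$ stack these maps. Since $\sum_iF_i(x_i(0))=0$, the solution of $\dot z=\hat x$, $z(0)=-L^\dagger F(x(0))/\gamma$, satisfies

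$$F(x(t))=-\gamma Lz(t). \tag{5}$$

Here and below, matrices and linear functionals act on each of the $n$ coordinates separately.

A *line* is an affine function of time. Let $w_i$ be the line that extends the current affine piece of $z_i$, so that $\dot w_i=\hat x_i$. We call $w=(w_i)$ the *configuration* and set $\|w\|=\max_i\|w_i(0)\|+\max_i\|\dot w_i\|$. Put
$$\bar w_i=\sum_ja_{ij}w_j/d_i,\qquad\lambda_k(t)=t-k-\tfrac12.$$
By (4) and (5), a burst of agent $i$ in slot $k$ replaces $w_i$ with

$$w_i^+=\bar w_i-\frac{F_i(\dot w_i^+)}{\gamma d_i}+\mu\Big[(w_i-\bar w_i)(k)+\frac{F_i(\bar r)}{\gamma d_i}\Big]\lambda_k. \tag{6}$$

The *ideal burst with reference $c\in\mathbb R^n$* replaces both values of $F_i$ in (6) by $F_i(c)$. With $s_i=F_i(c)/\gamma$ and the residual line $\rho_i(w)=(Lw+s)_i/d_i$, it reads

$$w_i^+=w_i-\rho_i+\mu\rho_i(k)\lambda_k. \tag{7}$$

This map is affine, and its linear part is the case $c=0$. It commutes with adding a common line to all agents.

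Call a sequence of at most $Z^2$ ideal bursts *tame* if its multipliers are moderate and every block of consecutive bursts has a moderate linear part.

**Lemma 2.** *Let $\gamma\ge Z^C$, and run a tame sequence with reference $c$. Suppose that all slopes of the ideal configurations are within $H$ of $c$. Then the true configurations, from the same start, differ from the ideal ones by $O_Z(H/\gamma)$.*

*Proof:* Let $H'$ be the largest difference. Each $F_i$ is $M$-Lipschitz, so (6) and (7), applied to the same true configuration, differ by $O_Z((H+H')/\gamma)$. Propagating these errors through the remaining ideal bursts and summing gives $H'\lesssim(H+H')/\gamma$. For $\gamma\ge Z^C$, the term in $H'$ is absorbed. ■

Let $P_i$ and $P_{ij}$ be the *relaxations* that change $w$ at a vertex $i$, or at both ends of an edge $ij$, so that the residuals vanish there. Their linear parts are the projections of Section II, applied to $w(0)$ and to $\dot w$. An ideal burst with $\mu=0$ is $P_i$.

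After any ideal burst of agent $i$ in slot $k$, the configuration has the form
$$[w,\xi]_i:=w+\xi\lambda_ke_i,\qquad\text{where }\rho_i(w)=0.$$
We call $w$ the *background* and $\xi$ the *token*. The next lemma moves the token across an edge. The token can read from the background and write to it on the way.

**Lemma 3.** *Let $ij$ be an edge, $\Gamma$ a moderate linear functional on scalar lines, and $u^*$ a moderate scalar line. There are $19$ ideal bursts, with moderate multipliers independent of $c$, that map every $[w,\xi]_i$ to*
$$\Big[P_{ij}w+\xi^+u^*\Big(e_i+\frac{a_{ij}}{d_j}e_j\Big),\ \xi^+\Big]_j,\qquad\xi^+=\xi+\Gamma\big((w-P_{ij}w)_j\big).$$

*Proof:* It suffices to treat one coordinate. Renumber the slots so that the token was written in slot $0$. This changes norms by moderate factors. Agent $j$ bursts in odd slots and agent $i$ in even slots.

Let $A_k=a_{ij}/d_j$ for odd $k$, $A_k=a_{ij}/d_i$ for even $k$, and $Q=A_0A_1$. The $A_k$ are non-negligible. So is $1-Q$, because $i$ or $j$ has another neighbor.

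Let $u_k$ be the deviation from $P_{ij}w$ of the line written in slot $k$. Start with $u_{-1}=(w-P_{ij}w)_j$, $b_0=\xi$ and $u_0=A_0u_{-1}+b_0\lambda_0$. By (7),

$$\begin{aligned}u_k&=A_ku_{k-1}+b_k\lambda_k,\qquad b_k=\mu_kr_k,\\ r_k&=(u_{k-2}-A_ku_{k-1})(k)=(1-Q)u_{k-2}(k)-\tfrac12A_kb_{k-1}.\end{aligned} \tag{8}$$

The state is $y_k=(u_{k-1},b_k)\in\mathbb R^3$. From $u_{k-1}$ and $r_k$ we recover $u_{k-2}(k)$ and $u_{k-2}(k-\frac12)=u_{k-1}(k-\frac12)/A_{k-1}$, and hence $y_{k-1}$. So if $\mu_k$ is moderate and non-negligible, the linear map $y_{k-1}\mapsto y_k$ and its inverse are moderate.

*Step 1: steering one vector.* Let $y_0$ be moderate and non-negligible. We claim that six moderate, non-negligible multipliers send it to $y_6=(u^*,1)$, whichever agent starts.

With unit multipliers, (8) shows that $r_1,r_2,r_3$ determine $u_0(2)$ and $u_1(3)$. They therefore determine $u_0$, and then $y_0$, through moderate linear maps. Thus one of $r_1,r_2,r_3$ is non-negligible. Use unit multipliers before that slot.

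Whenever $r_k$ is non-negligible, we can give $b_k$ any moderate value with $|b_k|\ge1$. A sufficiently large such value makes $|r_{k+1}|\ge1$. So we can arrange that $r_3$ is non-negligible.

Now let $b_3=\omega$. Since $\lambda_4,\lambda_5$ form a basis of the lines, the condition $u_5=u^*$ determines $b_4$ and $b_5$. The numbers $b_4,b_5,r_4,r_5,r_6$ are affine in $\omega$, with moderate constant terms. Using $\lambda_3-2\lambda_4+\lambda_5=0$, their coefficients of $\omega$ are
$$-2A_4,\qquad Q,\qquad-A_4/2,\qquad(3-Q)/2,\qquad-A_4/2.$$
All five are non-negligible, so a moderate $\omega\ge1$ gives each of the five numbers modulus at least $1$. Setting $b_6=1$ and $\mu_k=b_k/r_k$ proves the claim.

*Step 2: annihilating one vector.* Steer $y_0$ to $(0,1)$, but replace the last multiplier by zero. The resulting map $R$ is the invertible steering map followed by $(u,b)\mapsto(u,0)$. Hence $Ry_0=0$, and $\operatorname{dist}(y,\mathbb Ry_0)\lesssim\|Ry\|$ for all $y$.

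*Step 3: the handover.* Let $y',y''$ be an orthonormal basis of the plane of initial states with $\xi^+=0$. The state $y'''=(0,1)$ has $\xi^+=1$ and non-negligible distance from this plane.

Use six slots for a map $R_1$ that annihilates $y'$. The vector $R_1y''$ is non-negligible, so six more slots give a map $R_2$ that annihilates it. By Step 2 applied twice, $R_2R_1y'''$ is non-negligible. Use one slot with multiplier $1$, and six slots to steer the image of $y'''$ to $(u^*,1)$.

By linearity, $y_{19}=\xi^+(u^*,1)$ for every initial state. Slot $19$ belongs to agent $j$, so this is the stated configuration. ■

Let $\mathcal C\subseteq\mathcal V$ be connected and $o\in\mathcal C$. A tour of a spanning tree gives a closed walk from $o$ that visits all of $\mathcal C$ in $2|\mathcal C|-2$ steps. Let $P$ be the composition of the edge relaxations along this walk.

**Lemma 4.** *Each of the following maps is realized by a tame sequence of at most $38|\mathcal C|$ ideal bursts.*

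*Collect: $[w,0]_o\mapsto[Pw,\Lambda(\psi^{\mathrm T}(Lw+s))]_o$. Here $\psi\in\mathbb R^N$ is moderate and supported on $\mathcal C$, and $\Lambda$ is the slope or the value at time $0$.*

*Distribute (for $c=0$): $[w,\xi]_o\mapsto[Pw+\xi u\psi,\xi]_o$. Here $\psi$ is moderate, supported on $\mathcal C$ and harmonic at $o$, and $u$ is a moderate scalar line.*

*Proof:* Apply Lemma 3 at each step of the walk. Let $w^l$ be the result of applying the first $l$ relaxations to $w$.

To collect, take $u^*=0$. If step $l$ goes from $i$ to $j$, then $w^{l-1}-w^l=\Delta_l(e_j+(a_{ij}/d_i)e_i)$, where $\Delta_l$ is the line read by $\Gamma$. For $v\in\mathcal C$, choose $l(v)$ so that the walk is at $v$ after $l(v)$ steps. Then $\rho_v(w^{l(v)})=0$, so
$$(Lw+s)_v=\sum_{l\le l(v)}\big(L(w^{l-1}-w^l)\big)_v.$$
Thus $\psi^{\mathrm T}(Lw+s)=\sum_l\alpha_l\Delta_l$ with fixed moderate numbers $\alpha_l$. Take $\Gamma=\alpha_l\Lambda$ at step $l$.

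To distribute, take $\Gamma=0$ and $u^*$ proportional to $u$. The background after $l$ steps is then $w^l+\xi u\psi^l$ for a fixed vector $\psi^l$. On leaving vertex $i$, choose $u^*$ so that $\psi^l_i=\psi_i$. The vector $\psi^l$ is harmonic at the current vertex, and each of its other entries is $0$ or the corresponding entry of $\psi$. So every $u^*$ is moderate. The final vector agrees with $\psi$ outside $o$ and is harmonic at $o$, so it equals $\psi$.

For tameness, note that any block consists of complete handovers and at most $19$ further bursts at each end. We may take the initial part nonempty, so that it ends in a configuration of the form $[w,\xi]_i$. For $c=0$, relaxations do not increase the norm of the background. A collecting handover only adds a moderate functional of the background to the token. A distributing handover only adds a moderate multiple of the unchanged token to the background. In either case, the growth is at most linear in the number of handovers. ■

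To restore agreement cheaply, we need corrections whose benefit is proportional to the size of their support. Such corrections exist on every graph.

**Lemma 5.** *Let $J=\lceil\log_2N\rceil$ and $\Theta=3(J+1)N\ln N$. For every real matrix $X$ with $N$ rows, there is $\phi\in\mathbb R^N$ with connected support $\mathcal C$ such that*
$$\|\phi\|_L=1,\qquad\|\phi\|_\infty\le\sqrt N,\qquad\|\phi^{\mathrm T}LX\|^2\ge\frac{|\mathcal C|}{\Theta}\|X\|_L^2.$$

*Proof:* We number the vertices backwards. Suppose that $k\ge2$ vertices are still unnumbered. For each of them, consider the vector that equals $1$ there, equals $0$ at the other unnumbered vertices, and is harmonic elsewhere. These $k$ vectors are nonnegative and sum to $\mathbf 1$. So one of them, $h_k$, has $\|h_k\|_1\le N/k$. Give its vertex the number $k$.

The vector $Lh_k$ is supported on $\{1,\dots,k\}$, where $h_l$ vanishes for $l>k$. Hence $h_2,\dots,h_N$ form an $L$-orthogonal basis modulo constants.

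Put $\ell_0=0$ and $\ell_j=2^{j-1-J}$ for $1\le j\le J+1$. Write $h_k=\sum_{j=0}^J\phi_{kj}$, where, entrywise,
$$\phi_{kj}=\min\{(h_k-\ell_j)_+,\ \ell_{j+1}-\ell_j\}.$$
The support $\mathcal C_{kj}=\{h_k>\ell_j\}$ is connected, since by the maximum principle each of its components contains vertex $k$.

Across any edge, the difference of $\phi_{kj}$ lies between $0$ and the difference of $h_k$. Therefore
$$\|\phi_{kj}\|_L^2\le\phi_{kj}^{\mathrm T}Lh_k=(\ell_{j+1}-\ell_j)\|h_k\|_L^2.$$
Also, $\sum_j|\mathcal C_{kj}|(\ell_{j+1}-\ell_j)\le3\|h_k\|_1$. Indeed, the term $j=0$ is at most $1\le\|h_k\|_1$, and a vertex $v$ contributes at most $2h_k(v)$ to the other terms. Summing over $k$,

$$\sum_{k,j}|\mathcal C_{kj}|\frac{\|\phi_{kj}\|_L^2}{\|h_k\|_L^2}\le3N\ln N. \tag{9}$$

By Parseval's identity and the Cauchy–Schwarz inequality,
$$\|X\|_L^2=\sum_k\frac{\|h_k^{\mathrm T}LX\|^2}{\|h_k\|_L^2}\le(J+1)\sum_{k,j}\frac{\|\phi_{kj}^{\mathrm T}LX\|^2}{\|h_k\|_L^2}.$$
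Comparing with (9), some $\phi=\phi_{kj}/\|\phi_{kj}\|_L$ satisfies the last inequality of the lemma. It vanishes at vertex $1$, so (1) bounds its entries. ■

**Lemma 6.** *For $c=0$, there is a tame sequence of $O(N\log^2N\,\log(N/\eta))$ ideal bursts that maps every $w$ to $u\mathbf 1+O_Z(\eta\|w\|)$, for some line $u=O_Z(\|w\|)$.*

*Proof:* Take $\phi$ and $\mathcal C$ as in Lemma 5, and $o\in\mathcal C$. Select one of the two components $\dot w$ and $w(0)$, and let $\Lambda$ extract it. Define a *correction* by four operations:

1. Apply $P_o$.
2. Collect with $\psi=\phi$.
3. Distribute with $\psi=-P^2P_o\phi$, using the line $t$ if the slope is selected and the line $1$ otherwise.
4. Apply $P_o$, which erases the token.

On the selected component $r$, the correction acts as

$$r\mapsto P^2P_o(I-\phi\phi^{\mathrm T}L)P_or. \tag{10}$$

On the other component, it acts as $P^2P_o$. Both maps are products of $L$-orthogonal projections. In particular, (10) reduces $\|r\|_L^2$ by at least
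$$\|r-P_or\|_L^2+(\phi^{\mathrm T}LP_or)^2\ge\tfrac12(\phi^{\mathrm T}Lr)^2.$$

We choose the corrections offline. Start with $X=(L^\dagger)^{1/2}$, so that $\|X\|_L^2=N-1$. Repeatedly take $\phi$ from Lemma 5 and apply (10) to $X$, until $\|X\|_L\le\eta$. Each step multiplies $\|X\|_L^2$ by at most $1-|\mathcal C|/(2\Theta)$. Hence
$$\sum|\mathcal C|\le2\Theta\ln(N/\eta^2)+N.$$
The product of these maps fixes $\mathbf 1$ and multiplies $\|r\|_L$ by at most $\eta$, for every $r$. Run the list once for the slopes and once for the values at time $0$. By (1), the result is within $O_Z(\eta\|w\|)$ of a common line.

A correction never increases $\|r\|_L$ for either component. It increases $\|r\|_\infty$ by at most $\sqrt N\|r\|_L$. So any block of complete corrections is moderate, and Lemma 4 covers the incomplete corrections at its ends. This proves tameness and the bound on $u$. ■

*Proof of Theorem 1:* Fix an agent $o$. One period consists of four stages.

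1. Agent $o$ bursts with $\mu=0$. Then we collect over $\mathcal V$, with $\psi=\mathbf 1$ and $\Lambda$ the value at time $0$.
2. Agent $o$ bursts with $\mu=-2\gamma/M_f$.
3. We distribute over $\mathcal V$, with $\psi=\mathbf 1$ and the line $t$. Then agent $o$ bursts with $\mu=0$.
4. We run the sequence of Lemma 6.

Since $M_f\ge N$, all multipliers have modulus at most $\gamma$ when $c_2$ is large. Lemmas 1, 4 and 6 then give (i), (iii) and the last sentence of the theorem. It remains to prove (ii).

At the start of a period, put
$$u=w_o,\qquad c=\dot u,\qquad D=\|w-u\mathbf 1\|,\qquad E=D+\|c\|/\gamma.$$

We analyze Stage 1 with reference $c$. As $s=O_Z(\|c\|/\gamma)$, tameness shows that all ideal configurations equal $u\mathbf 1+O_Z(E)$. The collected token is $\mathbf 1^{\mathrm T}(Lw+s)=\nabla f(c)/\gamma$. By Lemma 2, the true configuration after Stage 1 is
$$\big[u\mathbf 1+O_Z(E),\ \nabla f(c)/\gamma\big]_o+O_Z(E/\gamma).$$

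For Stage 2 we use the exact formula (6). Since $\bar r=c+O_Z(E)$, the bracket in (6) equals $\nabla f(c)/(2\gamma)+O_Z(E/\gamma)$. Multiplying by $\mu$ gives $\xi+O_Z(E)$, where $\xi=-\nabla f(c)/M_f$. The new slope is $O_Z(\|c\|+E)$, so the remaining $F_o$ term in (6) is $O_Z(E)$. With reference $0$, the true configuration is therefore $[u\mathbf 1,\xi]_o+O_Z(E)$.

We analyze Stages 3 and 4 with reference $0$. Ideally, Stage 3 produces $(u+\xi t)\mathbf 1+O_Z(E)$. Stage 4 then produces $\tilde u\mathbf 1+O_Z(\eta E)$, where $\tilde u=u+\xi t+O_Z(E)$. All ideal slopes in these stages are $O_Z(\|c\|+E)$. By Lemma 2, the true result differs from the ideal one by $O_Z((\|c\|+E)/\gamma)$.

The bounds on $\nabla^2f$ give $\|c+\xi\|\le(1-1/\kappa)\|c\|$. Moving the time origin to the next period costs a moderate factor. So there is $Z_1=Z^C\ge\kappa$ such that the next values of $c$ and $D$ satisfy

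$$\begin{aligned}\|c^+\|&\le(1-1/\kappa)\|c\|+Z_1\big(D+\|c\|/\gamma\big),\\ D^+&\le Z_1\big((\eta+1/\gamma)D+\|c\|/\gamma\big).\end{aligned} \tag{11}$$

Now choose $c_1$ and $c_2$ so that $\eta\le1/(8Z_1)$, $\gamma\ge10Z_1^3$, and the earlier lower bounds on $\gamma$ hold. By (11), the Lyapunov function $W=\|c\|+4Z_1D$ satisfies
$$W^+\le\Big(1-\frac1\kappa+\frac1{2Z_1}\Big)\|c\|+2Z_1D\le\Big(1-\frac1{2\kappa}\Big)W.$$

Initially, $W\lesssim\|x(0)\|$. At the start of each period, (5) gives $\|x\|\le\|F(x)\|\lesssim\gamma W$, which proves the inequality in (ii). At those times we also have $\|\hat x\|\lesssim W$. A period has fixed length and a bounded number of broadcasts. So, by (2) and Assumption 1, $\|x\|+\|\hat x\|$ grows within a period by at most a constant factor. Hence $x(t)$ converges exponentially. ■

**Remark 1.** *The count in Theorem 1 is an average, and some agents may broadcast much more often than others. The broadcasts are sequential, so the theorem is consistent with lower bounds on rounds such as [11].*

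## V. Lower Bounds and Comparison

We first compare Theorem 1 with the law (3), using the standard argument that information travels one edge per round. Let $\mathcal G$ be the unweighted cycle with $N$ even. Let $n=N$ and $f_i(x)=\frac12\|x-x_i^*\|^2$. The $l$th entry of $x_i^*$ is $1$ if $(i-l)\bmod N<N/2$, and $-1$ otherwise. Then $x^*=0$.

**Theorem 2.** *On this instance, the mechanism of Theorem 1 reaches accuracy $1/2$ with $B(T)/N=O(\log^4N)$. If all agents use the same triggering times, accuracy $1/2$ requires $B(T)/N\ge3N/16$. The same lower bound holds for (3) whenever its parameters, including $\chi_i(0)$, do not depend on $i$.*

*Proof:* The upper bound is Theorem 1 with $\nu=\kappa=1$ and $Z=N$.

Suppose that there are $K$ common triggering times in $[0,T)$. Then $x(T)=p(L)x(0)$ for a polynomial $p$ of degree at most $K$ with $p(0)=1$. In each coordinate, an agent farther than $K$ from all agents of the opposite sign keeps its initial value. There are at least $N-4K$ such agents. Thus $\|x(T)\|^2\ge(1-4K/N)\|x(0)\|^2$, and accuracy $1/2$ forces $K\ge3N/16$.

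Now consider (3) with common parameters. As long as all broadcasts have been simultaneous, $x_{i+1}$ and $\hat x_{i+1}$ are obtained from $x_i$ and $\hat x_i$ by a cyclic shift of coordinates. So $p_i$ and $\chi_i$ do not depend on $i$, and the next broadcasts are also simultaneous. ■

The next result shows that some dependence on the costs must remain in Theorem 1. It covers all triggering times, including those chosen with full knowledge of the instance.

**Theorem 3.** *Let $\mathcal G$ be connected, $0<m<M$ and $0<\varepsilon<1$. Put*
$$B_0=\tfrac12(N-1)\big(\sqrt{M/m}-1\big)\ln(1/\varepsilon).$$
*There are quadratic costs satisfying Assumption 1, in dimension $(N-1)(\lceil B_0\rceil+1)$, for which accuracy $\varepsilon$ at time $T$ implies $B(T)\ge B_0$, whatever the triggering times.*

*Proof:* Fix any triggering times with $B=B(T)<B_0$. Consider a coordinate in which all agents have curvature $\vartheta$. Its dynamics are linear, so $x(T)=\Phi(\vartheta)x(0)$. List the broadcast values $v\in\mathbb R^B$ in chronological order. By (2),
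$$v=Sx(0)-\vartheta^{-1}Av,\qquad x(T)=x(0)-\vartheta^{-1}Vv,$$
where $S,A,V$ do not depend on $\vartheta$ and $A$ is strictly lower triangular. Hence $\Phi=I-V(\vartheta I+A)^{-1}S$ is a polynomial of degree at most $B$ in $1/\vartheta$. Moreover,
$$\vartheta^B\det\Phi(\vartheta)=\det(\vartheta I+A-SV)$$
is a monic polynomial of degree $B$ in $\vartheta$.

Let $\pi$ be the arcsine probability measure on $[m,M]$. Its logarithmic potential satisfies the classical relations [17]
$$\int\ln|\vartheta-\zeta|\,d\pi\ge\ln\frac{M-m}4\quad(\zeta\in\mathbb C),\qquad\int\ln\vartheta\,d\pi=2\ln\frac{\sqrt M+\sqrt m}2.$$
It follows that $\int\ln|\det\Phi|\,d\pi\ge B\ln\varrho$, where $\varrho=(\sqrt M-\sqrt m)/(\sqrt M+\sqrt m)$.

The matrix $\Phi$ fixes $\mathbf 1$ and preserves $\mathbf 1^\perp$. Let $o_1,\dots,o_{N-1}$ be an orthonormal basis of $\mathbf 1^\perp$. The arithmetic–geometric mean inequality for the singular values, followed by Jensen's inequality, gives

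$$\int\frac1{N-1}\sum_l\|\Phi o_l\|^2\,d\pi\ge\int|\det\Phi|^{2/(N-1)}d\pi\ge\varrho^{2B/(N-1)}>\varepsilon^2. \tag{12}$$

The last step uses $\ln(1/\varrho)\le2/(\sqrt{M/m}-1)$ and $B<B_0$.

Gaussian quadrature in the variable $1/\vartheta$ gives $\lceil B_0\rceil+1$ nodes $\vartheta_k\in[m,M]$ and positive weights $\pi_k$. These integrate exactly all polynomials in $1/\vartheta$ of degree at most $2\lceil B_0\rceil$. Take one coordinate for each pair $(k,l)$, with curvature $\vartheta_k$ and vector of local minimizers $\sqrt{\pi_k}\,o_l$. This instance does not depend on the triggering times, and it has $x^*=0$. The ratio $\|x(T)\|^2/\|x(0)\|^2$ equals the first integral in (12), so it exceeds $\varepsilon^2$. ■

## VI. Conclusions

We kept the sample-and-hold ZGS algorithm of [1] and changed only its triggering times. For scalar or quadratic costs with fixed parameters, and polynomially bounded weight ratios, a nearly linear number of broadcasts suffices on every connected graph. On a cycle, synchronous triggering and the dynamic law with common parameters can need a quadratic number. In high dimension, a factor of order $\sqrt{M/m}$ is unavoidable for all triggering times.

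Two questions remain open. One is whether Theorem 1 extends to nonquadratic costs with $n\ge2$, for which only Lemma 1 is missing. The other is whether a comparable count is possible without offline knowledge of the graph.
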